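# Min-d-Occur: The Optimal Probability of Ensuring Future Occurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of subsets of an $n$-element set contains $k$ elements that appear at least $D$ times each. The task is to select $k$ elements online so that each appears $d$ more times after its selection. Jain and Galhotra achieve failure probability $O\left(\frac{kd\log n}{D}+\frac1n\right)$ for $k=o(n/\log n)$ and leave its tightness open. Let $L=\lfloor D/d\rfloor$. We give an algorithm that fails with probability at most
$$\frac kL\Big(\ln\frac nk+\ln\ln\frac nk+o(1)\Big)$$
as $n/k\to\infty$, uniformly in $k$ and $L$. This is optimal up to the $o(1)$ term once $L$ exceeds $k$ by a factor polylogarithmic in $n/k$. We also prove that the best possible success probability is $(k/n)^{\Theta(k/L)}$ for all $k<n$ and $L\ge2$, and that the constant in the exponent tends to $1$ as $n/k\to\infty$.

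## 1 Introduction

Let $S_n=\{1,\dots,n\}$, and suppose that subsets $S^1,\dots,S^\Delta$ of $S_n$ are revealed one at a time. They may record the hash-tags used in a message, or the machines that are idle in a time slot. We want to commit to $k$ elements that will keep appearing. No statistical model is available, and we know only that some $k$ elements are frequent in the stream as a whole. This is the *constrained min-d-occur* problem of Jain and Galhotra (2014). Throughout, $1\le k<n$ and $1\le d\le D$ are integers.

**Definition 1. Constrained min-d-occur.** *A stream of possibly empty sets is admissible if at least $k$ elements appear in at least $D$ sets each. An algorithm knows $n,k,D,d,\Delta$. At any time $\tau\ge0$, having seen $S^1,\dots,S^\tau$, it may irrevocably select elements. A selection at time $\tau$ is correct if the element appears in at least $d$ of $S^{\tau+1},\dots,S^\Delta$. The algorithm succeeds if it selects exactly $k$ distinct elements and all its selections are correct.*

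As in the algorithm and main theorem of Jain and Galhotra, selections may be made at different times, and the stream does not depend on the algorithm's coins.

**Definition 2. Optimal success probability.** *$P^*=P^*(n,k,D,d)$ is the supremum of the success probabilities that a randomized algorithm can guarantee on all admissible streams of all lengths.*

The main theorem of Jain and Galhotra states that
$$P^*\ge 1-O\Big(\frac{kd\log n}{D}+\frac1n\Big)\qquad\text{if } D>3d\log n\text{ and }k=o(n/\log n).\tag{1}$$
To describe our results, put $L=\lfloor D/d\rfloor$ and $\ell=\ln(n/k)$. For $n\ge ek$, let $w\ge1$ solve $e^w/w=n/k$. Then $\ell\le w\le2\ell$, and as $\ell\to\infty$,
$$w=\ell+\ln\ell+\frac{\ln\ell}{\ell}+O\Big(\frac1\ell\Big).$$

**Contributions.** First, we give an algorithm with failure probability at most $\frac kL(w+\frac3w)$ for all $n\ge ek$, and at most $\frac{n-k}L$ for all $n$ (Theorem 1). This removes the term $1/n$ and both restrictions from (1), replaces $\log n$ by $\ln(n/k)$, and brings the leading constant down to $1$.

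Second, we prove a matching impossibility result (Theorem 3). For $n\ge ek$ and $L\ge kw^8$,
$$1-P^*=\frac kL\Big(w+O\Big(\frac1w\Big)\Big).\tag{2}$$
Thus the terms $\ln\ell$ and $(\ln\ell)/\ell$ are inherent in the problem.

Third, we treat the range in which success is unlikely and (1) says nothing. We show that $P^*=(k/n)^{\Theta(k/L)}$ whenever $L\ge2$, with the constant tending to $1$ as $n/k\to\infty$ (Theorem 4). The algorithm for this range also gives a Poisson-type tail bound on the number of wrong selections (Theorem 2). All implicit constants in this paper are absolute.

## 2 Related Work

The closest work besides that of Jain and Galhotra is by Awerbuch et al. (1996), who introduced the problem of picking a winner. For one selection they obtain the bound (1) and show that the order $d\log n/D$ is unavoidable. They also study several selections under a profit objective, where a factor of the form $\log(n/k)$ appears in the competitive ratio. We borrow two ideas from them. One is to let the chance of selecting an element grow exponentially with its count. The other is to build hard streams by discontinuing elements at random. Both papers give their bounds only up to constant factors.

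Qiao and Valiant (2023) study online pen testing, in which options are examined one after another and testing an option consumes its value. They obtain logarithmic competitive ratios, including when the best value is known in advance. Our hard streams in Section 6.1 have a similar sequential form, but our algorithms must handle arbitrary interleaving and make $k$ selections. Drucker (2011) and Qiao and Valiant (2019) show for other tasks that the freedom to choose when to predict allows accurate predictions on adversarial sequences.

Rounding fractional decisions with a single uniform random number is a standard device, familiar from systematic sampling (Madow, 1949). Our algorithm combines it with two further ingredients. It lifts lagging scores to the $k$-th largest score, which makes the rounding exact for every $k$. It also lowers the growth rate as scores increase, which gives the precision needed for (2).

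| Symbol | Meaning |
|---|---|
| $L$ | $\lfloor D/d\rfloor$ |
| $\ell$ | $\ln(n/k)$ |
| $w$ | the root $w\ge1$ of $e^w/w=n/k$, for $n\ge ek$ |
| $h_i$ | $\min(L,\lfloor N_i/d\rfloor)$, where $N_i$ is the total count of element $i$ |
| $y_i,\ q_i$ | score and rate of element $i$ in Algorithm 1 |

Table 1: Notation.

## 3 Algorithm

We say that *opportunity* $(i,j)$ occurs when the count of element $i$ reaches $jd$. The opportunities $(i,0)$ occur at time $0$, and simultaneous opportunities are processed in a fixed order. Selecting $i$ at opportunity $(i,j)$ is correct whenever $j<h_i$. Call $i$ *frequent* if $h_i=L$. An admissible stream has at least $k$ frequent elements.

Our analyses allow any interleaving of the opportunities. So if only members of the current set may be selected, one can place $(i,j)$ at count $jd+1$ instead. The guarantees of our algorithms then hold with $D-1$ in place of $D$.

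Algorithm 1 takes a number $b>0$ and a bounded non-increasing function $a:[0,1)\to[0,\infty)$. The pair $(a,b)$ is *feasible* if
$$\int_{y_0}^1\frac{du}{b+\int_{y_0}^u a}\le1\qquad\text{for every }y_0\in[0,1).\tag{3}$$
At each opportunity, the element's score is first lifted to the $k$-th largest score if it lies below it. The score then sweeps an interval whose length is governed by the element's rate. The element is selected if this interval contains a random point $U$, which is common to all elements.

**Algorithm 1** Common threshold with lifting

1. Draw $U$ uniformly from $[0,1)$. Set $y_i\leftarrow0$ and $q_i\leftarrow b$ for all $i$.
2. At each opportunity $(i,j)$ with $j<L$:
   1. Let $s$ be the $k$-th largest of $y_1,\dots,y_n$, counted with multiplicity. Set $y^-\leftarrow\max(y_i,s)$.
   2. Let $y^+$ be the least $y\in[y^-,1]$ with $L(y-y^-)\ge q_i+\int_{y^-}^{y}a$. If there is none, let $y^+=1$.
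   3. Set $q_i\leftarrow q_i+\int_{y^-}^{y^+}a$ and $y_i\leftarrow y^+$.
   4. If $U\in[y^-,y^+)$, select $i$.

The algorithm stores a count, a score and a rate for each element. An opportunity requires one order-statistic update and the solution of one equation in one real variable.

## 4 Analysis

Fix an admissible stream and a feasible pair $(a,b)$. Scores and rates do not depend on $U$, so each opportunity has a deterministic, possibly empty, interval $I=[y^-,y^+)$. The intervals of one element are disjoint and ordered from left to right. By continuity, the updated rate satisfies
$$L|I|\le q_i,\qquad\text{with equality if }y^+<1.\tag{4}$$
We first show that the intervals cover $[0,1)$ exactly $k$ times. We then bound the total length of the intervals that cause a wrong selection.

**Lemma 1.** *At all times, each $u\in[0,1)$ lies in exactly $\min(k,\nu)$ of the intervals created so far, where $\nu=|\{i:y_i>u\}|$.*

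*Proof.* The claim holds initially. Consider an opportunity of element $i$. If $\nu\ge k$ beforehand, then $s>u$, so the new interval misses $u$, and $\nu$ remains at least $k$. If $\nu<k$, then $s\le u$. The new interval then contains $u$ if and only if the old score satisfies $y_i\le u<y^+$, which is exactly when $\nu$ increases by one. □

**Lemma 2.** *Every frequent element ends with score $1$.*

*Proof.* Suppose that a frequent element ends with score $y<1$. Let $E$ be the union of its $L$ intervals, and put $Q(u)=b+\int_{E\cap[0,u]}a$. Equality holds in (4) for each of these intervals $I$, so $Q\le L|I|$ on $I$. Hence $\int_E du/Q(u)\ge1$.

Slide the intervals to the right, keeping their order, until they form the single interval $[y_0,y)$, where $y_0=y-|E|$. Since $a$ is non-increasing, this can only decrease $Q$ at corresponding points. Therefore
$$\int_{y_0}^y\frac{du}{b+\int_{y_0}^ua}\ge1.$$
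The integrand is positive and $y<1$, so this contradicts (3). □

**Lemma 3.** *Algorithm 1 always selects exactly $k$ distinct elements. The expected number of wrong selections is at most*
$$\frac1L\Big((n-k)b+k\int_0^1a\Big).$$

*Proof.* By Lemmas 1 and 2, every point of $[0,1)$ ends up in exactly $k$ intervals. These belong to distinct elements, which proves the first claim.

A wrong selection can occur only at the last opportunity of an infrequent element $i$. By (4), its probability is at most $q_i/L$, where $q_i$ is the final rate. This rate equals $b$ plus the integral of $a$ over the intervals of $i$. There are at most $n-k$ infrequent elements, and the integrals over the intervals of all elements add up to $k\int_0^1a$. □

It remains to choose a good feasible pair.

**Lemma 4.** *Let $n\ge ek$ and $W=w+3/w$. Then $b=k/n$ and $a(u)=\max\{0,\,W+\ln(1-u)\}$ form a feasible pair.*

*Proof.* Put $\Lambda=be^W=we^{3/w}$. The inequalities $e^t\ge et$ and $e^t\ge1+t+t^2/2$, at $t=3/w$, give
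$$\Lambda\ge3e,\qquad\Lambda\ge W+3.\tag{5}$$
Fix $y_0$ and let $x=W+\ln(1-y_0)\le W$. The substitution $u=y_0+(1-y_0)t$ turns the integral in (3) into
$$T=\int_0^1\frac{dt}{\beta+g(t)},\qquad \beta=\Lambda e^{-x},\qquad g(t)=\int_0^t\max\{0,x+\ln(1-r)\}\,dr.$$
We have $g\ge0$. Since $\ln(1-t)\le-t$, we also have
$$g(t)\ge xt-t-(1-t)\ln(1-t)\ge xt-t^2\ge(x-1)t.$$

*Case $x\le1$.* Here $\beta\ge3$ by (5), so $T\le1/3$.

*Case $1<x\le7/2$.* Put $r=x-1$, so that $\beta\ge3e^{-r}$. By concavity, $1-e^{-r}\ge r/3$ on $[0,5/2]$, since this holds at both endpoints. Thus $r/\beta\le e^r-1$, and $T\le\frac1r\ln(1+r/\beta)\le1$.

*Case $x>7/2$.* For $0<t\le1$,
$$\frac1{\beta+xt-t^2}-\frac1{\beta+xt}\le\frac{t^2}{(x-1)t\cdot xt}=\frac1{x(x-1)}.$$
Integrating, and using $\Lambda\ge x+3$ and $\ln z\le z-1$, we get
$$xT\le x+\ln\Big(e^{-x}+\frac x\Lambda\Big)+\frac1{x-1}\le x+e^{-x}-\frac3{x+3}+\frac1{x-1}.$$
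For $x\ge7/2$,
$$\frac3{x+3}-\frac1{x-1}=\frac{2x-6}{(x+3)(x-1)}\ge\frac1{(x+1)^2}\ge e^{-x}.$$
Hence $T\le1$. □

**Theorem 1.** *With a suitable feasible pair, Algorithm 1 fails with probability at most $(n-k)/L$. If $n\ge ek$, then with the pair of Lemma 4 it fails with probability at most*
$$\frac kL\Big(w+\frac3w\Big).$$

*Proof.* For the first bound, apply Lemma 3 to the feasible pair $a=0$, $b=1$. For the pair of Lemma 4, we have $\int_0^1a=W-1+e^{-W}$ and $(n-k)b=k(1-b)$. Since $e^{-W}\le we^{-w}=b$, Lemma 3 gives the bound $kW/L$. □

**Corollary 1.** *For all parameters, $P^*\ge1-10\,kd\ln(n/k)/D$.*

*Proof.* We have $L\ge D/(2d)$. If $n\ge ek$, then $w+3/w\le5\ell$. Otherwise $n-k\le2k\ell$. □

## 5 Independent Threshold Approach

Theorem 1 is uninformative when $L$ is smaller than about $k\ell$. In that range we give each element its own threshold.

**Algorithm 2** Independent thresholds, with parameter $v\in(0,1]$

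1. Put $\gamma=1/\sum_{j=1}^Lv^{-j}$. Draw independent $T_1,\dots,T_n$ with $\Pr[T_i=j]=\gamma v^{-j}$ for $0\le j<L$, and $\Pr[T_i=L]=1-v$.
2. At each opportunity $(i,j)$ with $j\le L$, select $i$ if $T_i=j$ and fewer than $k$ elements have been selected.

Every frequent element reaches its threshold, so exactly $k$ distinct elements are selected. Let $X$ count the selected elements with $T_i=h_i$. The number of wrong selections is at most $X$.

**Lemma 5.** *On every admissible stream, $\Pr[X=0]\ge v^k(1-\gamma)^{n-k}$. Moreover, for $z\ge1$,*
$$\mathbb E z^X\le\exp\Big((z-1)\big(k(1-v)+(n-k)\gamma\big)\Big).$$

*Proof.* Let $z=0$ or $z\ge1$, with $0^0=1$, and put $\phi=v+(1-v)z$. Define $Z_i$ to be $1/\phi$, $z/\phi$ or $1$ according as $T_i<h_i$, $T_i=h_i$ or $T_i>h_i$. Then
$$\mathbb EZ_i=1+\frac{z-1}\phi\Big(v\Pr[T_i=h_i]-(1-v)\Pr[T_i<h_i]\Big).$$
The bracket equals $0$ if $h_i=L$, and $\gamma v$ otherwise. So $\mathbb EZ_i=1$ for frequent $i$. For infrequent $i$, we have $\mathbb EZ_i=1-\gamma$ if $z=0$, and $1\le\mathbb EZ_i\le1+(z-1)\gamma$ if $z\ge1$.

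Condition on the list $\mathcal H$ of opportunities at which selections were made. This fixes $T_i$ for selected elements. For an unselected element it says exactly that $T_i\ge j_i$, where $j_i\le h_i+1$ is the number of its opportunities processed before the last selection. The thresholds remain independent, so
$$\mathbb E\Big[\prod_iZ_i\,\Big|\,\mathcal H\Big]=z^X\phi^{-k}\prod_{i\text{ unselected}}\mathbb E[Z_i\mid T_i\ge j_i].$$
A factor with $j_i=h_i+1$ equals $1$. In any other factor, the conditioning discards only outcomes with $Z_i=1/\phi$.

If $z=0$, then $1/\phi\ge1\ge\mathbb EZ_i$, so each factor is at most $1$. Taking expectations gives $(1-\gamma)^{n-k}\le v^{-k}\Pr[X=0]$.

If $z\ge1$, then $1/\phi\le1\le\mathbb EZ_i$, so each factor is at least $1$. This gives $\mathbb Ez^X\le\phi^k(1+(z-1)\gamma)^{n-k}$, and the claim follows from $1+t\le e^t$. □

**Theorem 2.** *If $L\ge2$, Algorithm 2 with $v=1$ succeeds with probability at least $e^{-2(n-k)/L}$. If $n\ge ek$, then for every $L\ge1$, Algorithm 2 with $v=e^{-w/L}$ succeeds with probability at least $e^{-k(w+2)/L}$. In the latter case, for $r\ge\mu:=k(w+1)/L$, it makes $r$ or more wrong selections with probability at most $(e\mu/r)^r$.*

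*Proof.* We use $1-\gamma\ge e^{-2\gamma}$, valid for $0\le\gamma\le2/3$. For $v=1$ we have $\gamma=1/L$, and the first claim follows from Lemma 5.

For $v=e^{-w/L}$, comparison with an integral gives
$$\gamma\le\frac{w}{L(e^w-1)}\le\frac1{e-1}<\frac23.$$
Since $n-k=k(e^w-w)/w$ and $w\ge1$, we get $(n-k)\gamma\le k/L$. Lemma 5 now gives the second claim. As $1-v\le w/L$, it also gives $\mathbb Ez^X\le e^{(z-1)\mu}$. Markov's inequality with $z=r/\mu$ completes the proof. □

In particular, if $L\ge e^2(w+1)/\varepsilon$, then at least a $1-\varepsilon$ fraction of the selections are correct with probability at least $1-e^{-\varepsilon k}$. This condition on $L$ has no factor $k$.

## 6 Tightness

By averaging, it suffices to give a random admissible stream on which every deterministic algorithm often fails. We may assume that the algorithm makes at most $k$ selections. Our streams are almost surely finite. We can pad them with empty sets to a common length $\Delta$ and discard the longer ones, whose probability tends to $0$ as $\Delta\to\infty$. Knowledge of $\Delta$ therefore does not affect the bounds.

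Each stream starts with $d-1$ copies of $S_n$ and continues with *bursts*. A burst of $i$ consists of $d$ consecutive copies of $\{i\}$. An element with at least $L$ bursts appears at least $Ld+d-1\ge D$ times. A selection of $i$ is correct if and only if a burst of $i$ starts after it.

To *toss a coin for $i$* means to emit a burst of $i$ on heads and nothing on tails. The coin is tossed after the algorithm has responded to all sets emitted so far. A coin for $i$ is *tested* if it is the first coin for $i$ after $i$ has been selected. Whether a coin is tested is determined before it is tossed.

### 6.1 Small failure probability

We present blocks of elements one after another and abandon them at random. The abandonment probabilities are chosen so that the risk of selecting now always equals the risk of waiting for the last block.

Fix $N\ge2$ and $J\ge1$. Set $\epsilon_1=0$, and for $2\le m\le N$ and $0\le j\le J$ define
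$$\eta_{m,j}=\Big(\sum_{r=0}^j(1-\epsilon_{m-1})^r\Big)^{-1},\qquad\epsilon_m=\eta_{m,J}.$$
Blocks are taken in the order $N,N-1,\dots,2$. Block $m$ goes through rounds numbered $J,J-1,\dots,1$. At the end of round $j$ it is *abandoned* with probability $\eta_{m,j}$, independently of everything before, and in that case the next block starts. A block that passes all its rounds *survives*, and no later block starts. Let $A$ be the event that one of the blocks $N,\dots,2$ survives. Finally, put
$$\Phi(c)=\int_1^c\frac{e^x-1}x\,dx.$$

**Lemma 6.** *During round $j$ of block $m$, the conditional probability of $A$ is $\eta_{m,j}$. If $c\ge1$ and $\Phi(c)\le N-2$, then*
$$\Pr[A]=\epsilon_N\ge\frac c{J+1+c}.$$

*Proof.* The definition gives $(1-\eta_{m,j})\eta_{m,j-1}=(1-\epsilon_{m-1})\eta_{m,j}$, that is,
$$\eta_{m,j}=\eta_{m,j}\epsilon_{m-1}+(1-\eta_{m,j})\eta_{m,j-1}.$$
The conditional probability of $A$ obeys this recursion, with the same boundary values $\eta_{m,0}=1$ and $\epsilon_1=0$. This proves the first claim.

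Put $c_m=-(J+1)\ln(1-\epsilon_m)$. Since $\epsilon_2=1/(J+1)$, we have $c_2\ge1$. For $m\ge3$, summing the geometric series gives $\epsilon_m=\epsilon_{m-1}/(1-e^{-c_{m-1}})$. The function $-\ln(1-x)/x$ is increasing, so $c_m/c_{m-1}\ge\epsilon_m/\epsilon_{m-1}$. Hence
$$c_m-c_{m-1}\ge\frac{c_{m-1}}{e^{c_{m-1}}-1}=\frac1{\Phi'(c_{m-1})}.$$
By convexity, $\Phi(c_m)\ge\Phi(c_{m-1})+1$. Thus $\Phi(c_N)\ge N-2$, so $c_N\ge c$. It follows that $\epsilon_N\ge1-e^{-c/(J+1)}\ge c/(J+1+c)$. □

If the elements of a block advanced in lockstep, an algorithm could arrange for its errors to coincide. We prevent this by advancing them by independent geometric amounts.

**Lemma 7.** *Let $1\le\kappa\le k$ and $N\ge2$ be integers with $k+(N-1)\kappa\le n$. Suppose that $\theta:=(\kappa/L)^{1/4}\le1/4$, and let $c\ge1$ satisfy $\Phi(c)\le N-2$. Then*
$$1-P^*\ge\frac{\kappa c}L\cdot\frac{1-3\theta}{1+4\theta+c\theta^3}.$$

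*Proof.* Put $p=\theta/\kappa$ and $J=\lceil(1+3\theta)\theta^{-3}\rceil$. Then
$$pL=\theta^{-3},\qquad J+1\le(1+4\theta)\theta^{-3}\le2\theta^{-3}.\tag{6}$$

*The stream.* Fix $k-\kappa$ *free* elements and, disjoint from them, $N$ disjoint blocks of size $\kappa$. First give each free element $L$ bursts. Then run the block process above. In a round, take the elements of the block in turn, and toss coins for each until the first tails. Tails has probability $p$.

If a block survives, *top up* each of its elements that has fewer than $L$ bursts to $L$ bursts, and stop. Let $K$ be the number of elements topped up. If $A$ does not occur, give each element of block $1$ exactly $L$ bursts. The stream is admissible in both cases.

The number $R$ of heads that an element receives in $J$ rounds is a sum of $J$ independent geometric variables. Since $p\le\theta\le1/4$,
$$\mathbb E[pR]=J(1-p)\ge(1+3\theta)(1-\theta)\theta^{-3}\ge pL+\theta^{-2},$$
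and $\operatorname{Var}(pR)\le J\le2\theta^{-3}$. Chebyshev's inequality gives $\Pr[R<L]\le2\theta$.

Let $G$ be the event that none of the first $\kappa$ tested coins, as far as they exist, shows tails. The abandonment decisions determine $A$, and they can be drawn in advance, independently of the coins. Therefore
$$\mathbb E[K\mid A]\le2\theta\kappa,\qquad\Pr[G\mid A]\ge1-\kappa p=1-\theta.\tag{7}$$

*Failure by a wrong selection.* For $1\le r\le\kappa$, let $B_r$ be the event that there is an $r$-th tested coin and all earlier tested coins show heads. Let $F_r\subseteq B_r$ be the event that, in addition, this coin shows tails and its block is abandoned at the end of the current round. On $F_r$, the selected element gets no further burst, so the algorithm fails.

Condition on the history just before this coin is tossed, say in round $j$ of block $m$. On $B_r$, the conditional probability of $F_r$ is $p\eta_{m,j}$. By Lemma 6, that of $A$ is $\eta_{m,j}$. Hence $\Pr[F_r]=p\Pr[B_r\cap A]$. Let $Q$ be the number of tested coins, capped at $\kappa$. Since $\sum_r\mathbf 1_{B_r}\ge Q\mathbf 1_G$,
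$$\sum_{r=1}^\kappa\Pr[F_r]\ge p\,\mathbb E[Q\mathbf 1_{G\cap A}].\tag{8}$$

*Failure by waiting.* On $A$, a correctly selected element is free, has a tested coin, or is topped up. So the algorithm also fails on $F_0=G\cap A\cap\{Q+K<\kappa\}$. Since $p\kappa\le1$,
$$\Pr[F_0]\ge p\,\mathbb E[(\kappa-Q-K)\mathbf 1_{G\cap A}].\tag{9}$$

The events $F_0,\dots,F_\kappa$ are disjoint. By (7)–(9), the failure probability is at least
$$p\,\mathbb E[(\kappa-K)\mathbf 1_{G\cap A}]\ge p\kappa(1-3\theta)\Pr[A].$$
Lemma 6 and (6) now give the claim. □

**Theorem 3.** *If $n\ge ek$ and $L\ge kw^8$, then*
$$1-P^*=\frac kL\Big(w+O\Big(\frac1w\Big)\Big).$$
*If $n\le2k$, then*
$$1-P^*=\frac{n-k}L\Big(1-O\Big(\Big(\frac{n-k}L\Big)^{1/4}\Big)\Big).$$

*Proof.* Both upper bounds on $1-P^*$ follow from Theorem 1.

For the first lower bound we may assume that $w$ exceeds a large constant, since otherwise the error term absorbs the claim. Take $\kappa=k$, $N=\lfloor n/k\rfloor$ and $c=w-3/w$. For $c>2$,
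$$(c-2)\Phi(c)\le(c-2)\sum_{j\ge1}\frac{c^j}{j\cdot j!}=-2c+\sum_{j\ge2}\Big(1+\frac1{j-1}-\frac2j\Big)\frac{c^j}{j!}\le e^c.$$
Hence, for large $w$,
$$\Phi(c)\le\frac{e^c}{c-2}=\frac{e^w}w\Big(1-\frac1w+O(w^{-2})\Big)\le\frac nk-3\le N-2.$$
Since $\theta\le w^{-2}$, Lemma 7 gives $1-P^*\ge\frac kL(w-\frac3w)(1-O(w^{-2}))$, as required.

For the second lower bound, apply Lemma 7 with $\kappa=n-k$, $N=2$ and $c=1$. The bound is trivial if $\theta>1/4$. □

### 6.2 All parameters

For smaller $L$ we use a simpler stream, in which elements are discontinued independently.

**Lemma 8.** *Let $\alpha>0$. Let $X\sim\mathrm{Bin}(k,1-e^{-\alpha/L})$ and $Y\sim\mathrm{Bin}(n,1-e^{-\alpha})$ be independent, and put $\delta=\Pr[X+Y>n-k\mid X\ge1]$. Then*
$$\ln\frac1{P^*}\ge\frac{k\alpha}L\big(1-\delta e^{k\alpha}\big).$$

*Proof.* Take the elements in turn. For each, toss coins with heads probability $e^{-\alpha/L}$ until the first tails or the $L$-th heads. If fewer than $k$ elements get $L$ heads, append bursts to make the stream admissible.

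Generate the coins from an $n\times L$ table of ordinary coins and a list of $k$ special coins, all independent. The $r$-th tested coin is read from the $r$-th special coin. Every other coin is read from its place in the table. Each toss reads a fresh coin, so the stream has the intended distribution. Let $X$ count the tails in the whole special list, and let $Y$ count the rows of the table that contain a tails. These variables have the stated joint law.

Suppose that $X\ge1$ and $X+Y\le n-k$. At most $X+Y$ elements see tails, so nothing is appended. Success would then require $k$ tested coins that all show heads, contradicting $X\ge1$. With $t=k\alpha/L$, it follows that
$$P^*\le e^{-t}+\delta(1-e^{-t})=e^{-t}\big(1+\delta(e^t-1)\big).$$
Take logarithms and use $e^t-1\le te^{k\alpha}$. □

**Theorem 4.** *For all $1\le k<n$ and $L\ge2$, we have $P^*=(k/n)^{\Theta(k/L)}$. If $\ell\ge4$, then for every $L\ge1$,*
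$$\ell-\ln\ell-2\ \le\ \frac Lk\ln\frac1{P^*}\ \le\ w+2.\tag{10}$$

*Proof.* Theorem 2 gives the right-hand inequality of (10). It also gives $\ln(1/P^*)=O(k\ell/L)$ for $L\ge2$, because $w+2\le4\ell$ when $n\ge ek$, and $n-k\le2k\ell$ otherwise.

Suppose that $\ell\ge4$, and apply Lemma 8 with $\alpha=\ell-\ln(4\ell)>0$. The variable $n-Y$ is binomial with mean $4k\ell$, so
$$\delta\le\Pr[n-Y\le2k]\le e^{2k}\,\mathbb Ee^{-(n-Y)}\le\exp\big(2k-4(1-1/e)k\ell\big).$$
Thus $\delta e^{k\alpha}\le e^{k(2-3\ell/2)}\le e^{-\ell}$. Since $\alpha(1-e^{-\ell})\ge\ell-\ln\ell-2$, this proves (10). The left side of (10) is $\Omega(\ell)$ for $\ell\ge4$.

Now suppose that $\ell<4$, and put $m=\min(k,n-k)\ge k\ell/4$. Adding elements that never appear cannot help an algorithm, so we may apply Lemma 8 with $k+m$ in place of $n$. Take $\alpha=m/(20k)$.

Given $X\ge1$, the variable $X-1$ is stochastically dominated by an unconditioned copy $X'$ of $X$, as one sees by conditioning on the position of the first tails. Hence $\delta\le\Pr[X'+Y\ge m]$, where $X'+Y$ is a sum of independent indicators with mean at most $3k\alpha$. A union bound over sets of $m$ indicators gives
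$$\delta\le\frac{(3k\alpha)^m}{m!}\le\Big(\frac{3e}{20}\Big)^m.$$
Therefore $\delta e^{k\alpha}\le(3e^{21/20}/20)^m\le1/2$, and $\ln(1/P^*)\ge m/(40L)\ge k\ell/(160L)$. □

## 7 Discussion

These results answer the tightness question of Jain and Galhotra. Their additive term $1/n$ and their restrictions on $k$ and $D$ are unnecessary, and $\log n$ can be replaced by $\log(n/k)$. The factor $k$ is necessary when every selection must be correct, but it disappears when a small fraction of errors is tolerated. For $L\ge kw^8$, Algorithm 1 attains the optimal failure probability to within a factor $1+O(1/w^2)$.

Two finer questions remain open. When $n/k$ is a fixed number greater than $2$, our bounds determine the order of the failure probability but not its exact leading constant. When $L$ is of order $k\ell$ or smaller, (10) determines the leading term of the exponent but not the coefficient of $\ln\ell$.

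## References

Baruch Awerbuch, Yossi Azar, Amos Fiat, and Tom Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time (extended abstract). In *STOC*, pages 519–530, 1996.

Andrew Drucker. High-confidence predictions under adversarial uncertainty. arXiv:1101.4446, 2011.

Vidit Jain and Sainyam Galhotra. Min-d-Occur: ensuring future occurrences in streaming sets. In *UAI*, 2014.

William G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

Mingda Qiao and Gregory Valiant. A theory of selective prediction. In *COLT*, 2019. arXiv:1902.04256.

Mingda Qiao and Gregory Valiant. Online pen testing. In *ITCS*, 2023. arXiv:2210.00655.
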